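# Representing Finite State Controllers with Few Memoryless Options

Claude

*Autonomous unpublished manuscript*

## Abstract

Option-Observation Initiation Sets (OOIs) give memory to an agent whose top-level and option policies are memoryless. Steckelmacher et al. (2018) proved that such an agent can reproduce any Finite State Controller (FSC), using $n^2+n$ options for $n$ nodes. We determine how many options are needed. For exact representation, the worst-case number is precisely $n(n-1)$. If a total variation error $\varepsilon$ is allowed over $H$ time-steps, then $n\lceil\log_2(nH/\varepsilon)\rceil$ options suffice, in all POMDPs simultaneously. For $H\ge n$, we prove a lower bound that matches up to a constant when $H/\varepsilon$ is polynomial in $n$, so that the answer is then $\Theta(n\log n)$. For larger $H/\varepsilon$, our bounds match up to a doubly logarithmic factor. Finally, initiation sets that ignore the observation require $\Omega(n^2)$ options, even at constant error.

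## 1 Introduction

An agent in a partially observable environment often has to act on information that it can no longer see. Finite State Controllers store this information in a node, which is updated after each observation (Meuleau et al. 1999). Options (Sutton, Precup, and Singh 1999) were designed for temporal abstraction, but the identity of the running option is also a form of memory. Steckelmacher et al. (2018) exploit this by letting the option that has just ended restrict which options may start next. Their main theorem states that options with these OOIs can represent every FSC.

The class of representable policies cannot be enlarged, because every agent with finitely many options is itself an FSC (Section 2.3). The size of the representation, however, was left open. The original reduction spends one option on each ordered pair of nodes and one on each initial node. Its authors expect far fewer options to be needed in practice, but to our knowledge neither a smaller general construction nor a lower bound has been published. Kutay, Eryilmaz, and Shroff (2026) bound the value lost by controllers with few memory states. Their controllers may update their memory arbitrarily, whereas our question is the cost of updating it through initiation sets.

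In this paper, we strengthen the theorem of Steckelmacher et al. by:

1. Showing that $n(n-1)$ options represent every $n$-node FSC exactly, and that no smaller number does (Section 3.1);
2. Reducing this number to $n\lceil\log_2(nH/\varepsilon)\rceil$ when an error $\varepsilon$ over $H$ steps is allowed (Section 3.2);
3. Proving that $\Omega(n\log n)$ options remain necessary for $H\ge n$, even at error $1/2$, with a nearly tight dependence on $H/\varepsilon$ (Section 3.3);
4. Showing that any subquadratic construction must let the initiation sets depend on the observation (Section 3.4).

The lower bounds allow arbitrary stochastic option policies and termination functions. They do not assume that options correspond to nodes.

### 1.1 Motivating Example

A robot patrols 1000 sites. It chooses its next site at random, with probabilities that depend on its current site, which it does not observe, and on an alarm signal, which it does. This is an FSC with 1000 nodes, and the original reduction turns it into 1,001,000 options.

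Suppose instead that each site has three identical options, to which the top-level policy gives weights 1, 2 and 4. To choose between two sites with probabilities $5/7$ and $2/7$, the initiation sets enable the options of weights 1 and 4 for the first site, and the option of weight 2 for the second. The probabilities are now stored, in binary, in the initiation sets. With 27 options per site, or 27,000 in total, any such patrol is reproduced over 1000 steps with error at most $0.01$.

## 2 Background

This section defines the two kinds of agents and the distance between them. We write $[n]=\{1,\dots,n\}$, $\log$ for the base-2 logarithm, and $\mathrm{TV}$ for total variation distance.

### 2.1 Partially Observable MDPs

At each time $t\ge1$, a POMDP produces an observation $x_t\in\Omega$ from its hidden state. The agent chooses an action $a_t$ in a finite set $A$, receives a reward, and the hidden state is updated.

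Our upper bounds hold for any observation set. Our lower bounds use finite observation sets, and environments that draw a finite sequence of observations in advance and then play it back. These are POMDPs whose hidden state holds the sequence and the current position in it.

### 2.2 Finite State Controllers

An FSC with nodes $[n]$ has an action function $\psi$ and a successor function $\eta$. On observing $x$ in node $i$, it moves to node $j$ with probability $\eta(i,x,j)$, then draws an action from $\psi(j,\cdot)$. We write $\eta(\emptyset,x,\cdot)$ for the distribution of the first node when the first observation is $x$.

### 2.3 Options with OOIs

An *agent* consists of a finite set $O$ of options and a memoryless top-level policy $\mu(x,\cdot)$, which is a distribution on $O$. Each option $\omega$ has a memoryless policy $\pi_\omega(x,\cdot)$, a termination probability $\beta_\omega(x)$, and an initiation set $I_\omega\subseteq\Omega\times(O\cup\{\emptyset\})$. The options available after $\omega$ are
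$$\mathcal O(x,\omega)=\{\omega':(x,\omega)\in I_{\omega'}\}.$$

As in Steckelmacher et al. (2018, Sections 3.1 and 4.1), unavailable options are masked out and $\mu$ is renormalized. On observing $x$, the agent therefore moves from $\omega$ to $\omega'$ with probability
$$
K_x(\omega,\omega')=(1-\beta_\omega(x))\mathbf 1[\omega'=\omega]
+\beta_\omega(x)\,\frac{\mu(x,\omega')\,\mathbf 1[\omega'\in\mathcal O(x,\omega)]}{\sum_{\omega''\in\mathcal O(x,\omega)}\mu(x,\omega'')},\tag{1}
$$
then draws an action from $\pi_{\omega'}(x,\cdot)$. It starts from $\omega_0=\emptyset$, with $\beta_\emptyset=1$. The denominator must be positive if $\beta_\omega(x)>0$, and the second term is zero otherwise.

The fraction in (1) is the choice rule of Luce (1959). Walks on graphs that follow this rule have been studied for statistical inference (Maystre and Grossglauser 2017).

Every agent is an FSC on the nodes $O\times A$: node $(\omega,a)$ emits $a$, and moves to $(\omega',a')$ with probability $K_x(\omega,\omega')\pi_{\omega'}(x,a')$.

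### 2.4 Exact and Approximate Representation

For an agent and an FSC, let $d_H$ be the supremum, over all POMDPs, of the total variation distance between their distributions of $(x_1,a_1,\dots,x_H,a_H)$. The agent *represents* the FSC if $d_H=0$ for all $H$. It *$(H,\varepsilon)$-represents* the FSC if $d_H\le\varepsilon$.

## 3 The Number of Options Needed to Represent an FSC

We first settle the exact case. We then give upper and lower bounds for the approximate case, and finally consider initiation sets that ignore the observation.

### 3.1 Exact Representation Takes $n(n-1)$ Options

**Theorem 1.** *Let $n\ge2$. Every $n$-node FSC is represented by an agent with $n(n-1)$ options. Some $n$-node FSC with two actions is not represented by any agent with fewer options.*

*Proof. Upper bound.* Give each node $j$ a set of $n-1$ options, called its copies, all with policy $\psi(j,\cdot)$. We define the remaining components separately for each observation $x$.

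For $h\in[n]\cup\{\emptyset\}$ and $j\in[n]$, let $q_{hj}=\eta(h,x,j)$ if $h\ne j$, and let $q_{jj}=0$. Let $i^+$ be the cyclic successor of $i$ in $[n]$. Set $\rho_\emptyset=1$. Set $\rho_i=q_{\emptyset i^+}/q_{ii^+}$ if both of these numbers are positive, and $\rho_i=1$ otherwise.

Fix $j=i^+$ and consider the $n+1$ numbers $\rho_hq_{hj}$. The one with $h=j$ is zero. Those with $h=i$ and $h=\emptyset$ contribute at most one positive value between them. There are thus at most $n-1$ distinct positive values, and we assign each as a weight to its own copy of $j$. Unused copies get weight 1 and are unavailable at $x$. Let $\mu(x,\cdot)$ be proportional to the weights.

After any copy of $h$, or at the start if $h=\emptyset$, make available exactly the copy of $j$ that was assigned the value $\rho_hq_{hj}$, for each $j$ with $q_{hj}>0$. Copies of $i$ terminate with probability $1-\eta(i,x,i)=\sum_jq_{ij}$. The factor $\rho_h$ cancels in (1), so the agent moves from any copy of $h$ to a copy of $j$ with probability $\eta(h,x,j)$. It therefore represents the FSC.

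*Lower bound.* Node $n$ emits action 1, and all other nodes emit 0. The observation `shift` sends $\emptyset$ to node 1 and each node $i$ to $i^+$. There are $r=2n^3+1$ other observations $x$, each with $\eta(i,x,i)=0$ for all $i$. Each of them leaves
$$n(n-2)+(n-1)=n^2-n-1$$
free probabilities, counting the initial distribution. Choose all $r(n^2-n-1)$ free probabilities to be algebraically independent over $\mathbb Q$. This is possible because their admissible values contain an open set.

Suppose that an agent with $m\le n^2-n-1$ options represents this FSC. From node $j$, $n$ shifts produce an action word $c_j$, and these words are distinct. Let $v_j(\omega)$ be the probability that the agent, currently in option $\omega$, produces $c_j$ on $n$ shifts. Let $u_i$ be the distribution of its option after $i$ shifts from the start. Exact representation gives $u_iv_i=1$ and
$$u_iK_xv_j=\eta(i,x,j),\qquad K_x(\emptyset,\cdot)\,v_j=\eta(\emptyset,x,j).\tag{2}$$

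In particular, $v_i=1$ on the support of $u_i$. For every $x$ other than `shift`, it follows that
$$0=u_iK_xv_i\ge\sum_\omega u_i(\omega)(1-\beta_\omega(x)).$$
Hence $\beta_\omega(x)=1$ on the support of each $u_i$.

By (1) and (2), all free probabilities now lie in the field generated over $\mathbb Q$ by the $2nm$ entries of the $u_i$ and $v_j$, together with $m-1$ entries of each of the $r$ distributions $\mu(x,\cdot)$. Comparing transcendence degrees,
$$r(n^2-n-1)\le 2nm+r(m-1)\le2n^3+r(n^2-n-2).$$
This contradicts $r>2n^3$. ∎

### 3.2 Logarithmically Many Options per Node Suffice for Approximation

Theorem 1 rests on the fact that initiation sets cannot store real numbers. They can, however, store binary digits. Sampling through binary expansions is a classical idea (Knuth and Yao 1976). Here, it allows all predecessors of a node to share the same few options.

**Theorem 2.** *Let $n\ge2$, $H\ge1$ and $0<\varepsilon\le1/2$. Every $n$-node FSC is $(H,\varepsilon)$-represented by an agent with $n\lceil\log(nH/\varepsilon)\rceil$ options. Its top-level policy depends only on $n$, $H$ and $\varepsilon$.*

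*Proof.* Let $L=\lceil\log(nH/\varepsilon)\rceil$ and $S=2^L-1$. For each $h\in[n]\cup\{\emptyset\}$ and each $x$, round the numbers $S\,\eta(h,x,j)$ up or down to integers $q(h,x,j)$ whose sum over $j$ is $S$. The options are the pairs $(j,b)$ with $j\in[n]$ and $0\le b<L$, and
$$\beta_{(j,b)}(x)=1,\qquad\pi_{(j,b)}(x,\cdot)=\psi(j,\cdot),\qquad\mu(x,(j,b))=\frac{2^b}{nS}.$$
After any option $(h,b')$, or at the start if $h=\emptyset$, option $(j,b)$ is available at $x$ exactly when bit $b$ of $q(h,x,j)$ is 1.

By (1), the next option has first coordinate $j$ with probability $q(h,x,j)/S$. This distribution is within $n/(2S)\le n2^{-L}$ of $\eta(h,x,\cdot)$ in total variation.

In any POMDP, couple the agent and the FSC so that their actions and environments agree for as long as their nodes agree. They separate within $t$ steps with probability at most $tn2^{-L}$. For $t=H$, this is at most $\varepsilon$. ∎

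The same coupling covers infinite horizons. With rewards in $[0,1]$ and discount factor $\gamma$, the expected returns differ by at most
$$\sum_{t\ge1}\gamma^{t-1}\,tn2^{-L}=\frac{n2^{-L}}{(1-\gamma)^2}.$$
Thus $n\lceil\log(n/(\varepsilon(1-\gamma)^2))\rceil$ options preserve the return to within $\varepsilon$ in every such POMDP.

### 3.3 Logarithmically Many Options per Node Are Necessary

Let
$$\Lambda=\min\{n,\ \log(nH/\varepsilon)\}.$$
By Theorems 1 and 2, $n\lceil\Lambda\rceil$ options always suffice.

**Theorem 3.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $H\ge n\ge n_0$ and $0<\varepsilon\le1/2$. Some FSC with $n$ nodes, $n$ actions and three observations cannot be $(H,\varepsilon)$-represented with fewer than*
$$c\,n\max\Big\{\log n,\ \frac{\Lambda}{\log\Lambda}\Big\}$$
*options. In particular, if also $H/\varepsilon\le n^{O(1)}$, the worst-case number of options is $\Theta(n\log n)$.*

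In (1), a nonzero probability of changing option is a product of two factors, one for each option. We construct an FSC whose probabilities are scattered over $D$ orders of magnitude, so that such a product has the right order only about one time in $D$. With far fewer than $D$ options per node, the supply of option sequences able to follow the FSC then shrinks at every step.

For an $n\times n$ stochastic matrix $P$ with positive entries, let $\mathcal C_P$ be the following FSC. Node $i$ emits action $i$, and the first node is uniform. The observation `reset` draws a new uniform node, `go` applies $P$, and `hold` keeps the current node. Write
$$p(i_{1:t})=\frac1n\prod_{s<t}P_{i_si_{s+1}}.$$

A *masked chain* is a Markov chain $Y_1,\dots,Y_T$ on a finite set $O$, with any initial distribution, whose kernel satisfies
$$K(y,y')\in\{0,\ \alpha_y\theta_{y'}\}\quad\text{for all }y\ne y',$$
for some nonnegative vectors $\alpha$ and $\theta$. Given a labeling $\ell:O\to[n]$, its *error* is the total variation distance between the distribution of $(\ell(Y_1),\dots,\ell(Y_T))$ and $p$.

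The first lemma extracts such a chain from an arbitrary agent.

**Lemma 1.** *Let $2\le T<H$ and $\varepsilon\le1/2$. If an agent $(H,\varepsilon)$-represents $\mathcal C_P$, then some labeled masked chain of length $T$ on its options has error at most $9T^{3/2}\min\{\varepsilon,H^{-1/2}\}$.*

*Proof.* A *block of type* $s\in[T]$ consists of $T+1$ observations: one `reset`, then $s-1$ times `go`, then $T+1-s$ times `hold`. Draw the type uniformly. The *outcome* of the block is its type together with the actions taken.

Let $Q_\omega$ be the distribution of the outcome when the agent enters the block from $\omega\in O\cup\{\emptyset\}$. Let $Q^*$ be its distribution under the FSC, which does not depend on the previous node. Define
$$\delta_0=\min_u\mathrm{TV}\Big(\sum_\omega u(\omega)Q_\omega,\ Q^*\Big),$$
where $u$ ranges over distributions on $O\cup\{\emptyset\}$. The point mass at $\emptyset$ shows that $\delta_0\le\varepsilon$.

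By the minimax theorem, there is a single $[0,1]$-valued score on outcomes whose mean under every $Q_\omega$ exceeds its mean under $Q^*$ by at least $\delta_0$. Play $N=\lfloor H/(T+1)\rfloor\ge H/(3T)$ blocks with independent types. Consider the event that the average score exceeds the $Q^*$-mean by at least $\delta_0/2$. By the Azuma–Hoeffding inequality, this event has probability at most $e^{-N\delta_0^2/2}$ under the FSC, and at least $1-e^{-N\delta_0^2/2}$ under the agent. These probabilities differ by at most $1/2$, so $N\delta_0^2\le2\ln4<3$. Hence
$$\delta_0\le\min\{\varepsilon,\ 3\sqrt{T/H}\}.$$

Now start the agent from a minimizing $u$. Let $\delta_s$ be the total variation distance between the outcomes conditional on type $s$, so that $\sum_s\delta_s=T\delta_0$. Let $\ell(\omega)$ be a most likely next action when the current option is $\omega$ and the next observation is `hold`.

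In a block of type $s$, the FSC always has $a_s=a_{s+1}$, so the agent has $\Pr(a_s\ne a_{s+1})\le\delta_s$. These two actions are independent given $\omega_s$. By the choice of $\ell$,
$$\Pr(a_{s+1}\ne\ell(\omega_s))\le\Pr(a_{s+1}\ne a_s).$$
Therefore $\Pr(a_s\ne\ell(\omega_s))\le2\delta_s$. The same bound holds in a block of type $T$, whose first $s$ observations are the same.

Let $Y_1,\dots,Y_T$ be the first $T$ options in a block of type $T$. Their kernel is $K_{\texttt{go}}$, so they form a masked chain by (1). Its error is at most $\delta_T+2\sum_s\delta_s\le3T\delta_0$. ∎

We next construct $P$, along with an auxiliary matrix $\Gamma$ that gives equal importance to all orders of magnitude. For $z\ge0$, let $\kappa(z)=z$ if $z\le1$, and $\kappa(z)=0$ otherwise.

**Lemma 2.** *For all sufficiently large $n$ and all integers $2\le D\le n/(7\ln n)$, there are a stochastic matrix $P$ with entries at least $2^{1-D}/n$, and a nonnegative matrix $\Gamma$ with zero diagonal, such that:*

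*(a) for every $\xi\in[0,\infty)^n$, we have $\sum_j\Phi_j(\xi)\le8n/D$, where*
$$\Phi_j(\xi)=\sup_{\zeta\ge0}\sum_i\Gamma_{ij}\,\kappa(\xi_i\zeta/P_{ij});$$

*(b) for every $G\subseteq[n]$ with $|G|\ge n/2$, at most $n/6$ indices $j$ have $\sum_{i\in G}\Gamma_{ij}<1/5$;*

*(c) if $D\le\frac12\log n$, then $\Gamma_{ij}\le2P_{ij}$ for all $i,j$.*

*Proof.* Define a distribution $\lambda$ on $[D]$ as follows. If $D\le\frac12\log n$, let $\lambda(b)=2^b/S$ with $S=2^{D+1}-2$. Otherwise, let $\lambda$ be uniform. In both cases $n\lambda(b)\ge7\ln n$ for large $n$. Draw $b_{ij}\sim\lambda$ independently, and set
$$z_i=\sum_j2^{-b_{ij}},\qquad P_{ij}=\frac{2^{-b_{ij}}}{z_i},\qquad\Gamma_{ij}=\frac{\mathbf 1[i\ne j]}{nD\,\lambda(b_{ij})}.$$
Then $P_{ij}\ge2^{1-D}/n$ and $\Gamma_{ij}\le1/(7D\ln n)$.

We use the standard Chernoff bounds for a sum $Z$ of independent variables in $[0,h]$. If $\mathbb EZ\le v$, then $\Pr(Z\ge2v)\le e^{-v/(3h)}$. If $\mathbb EZ\ge v$, then $\Pr(Z\le v/2)\le e^{-v/(8h)}$. We show that each property holds with probability $1-o(1)$, uniformly in $D$.

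(a) For $k,k'\in\mathbb Z^n$, let
$$Z_{k,k'}=\sum_{i,j}\Gamma_{ij}\,\mathbf 1[k_i+b_{ij}\equiv k'_j \pmod D].$$
Each off-diagonal term has mean $1/(nD)$, so $\Pr(Z_{k,k'}\ge2n/D)\le e^{-(7/3)n\ln n}$. There are only $D^{2n}\le e^{2n\ln n}$ pairs $(k,k')$ modulo $D$. With probability $1-o(1)$, all these sums are therefore at most $2n/D$.

Given $\xi$, let $k_i=\lfloor\log(\xi_iz_i)\rfloor$ if $\xi_i>0$, and $k_i=0$ otherwise. Fix $j$, $\zeta>0$ and an integer $r\ge0$. If $\xi_i\zeta/P_{ij}\in(2^{-r-1},2^{-r}]$, then $k_i+b_{ij}+\log\zeta\in(-r-2,-r]$. This leaves two possible values for the integer $k_i+b_{ij}$. Summing over $r$ gives
$$\Phi_j(\xi)\le4\max_{k'_j\in\mathbb Z}\sum_i\Gamma_{ij}\,\mathbf 1[k_i+b_{ij}=k'_j].$$
With $k'$ the vector of maximizers, $\sum_j\Phi_j(\xi)\le4Z_{k,k'}\le8n/D$.

(b) If the property fails, there are sets $G$ and $J$ with $|G|\ge n/2$, $|J|\ge n/6$ and $\sum_{G\times J}\Gamma_{ij}<|J|/5$. Off-diagonal entries of $\Gamma$ have mean $1/n$, so for fixed $G,J$ and $n\ge10$ this sum has mean at least $2|J|/5\ge n/15$. A union bound gives a failure probability of at most $4^ne^{-7Dn\ln n/120}=o(1)$.

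(c) In this case, $\mathbb Ez_i=nD/S\ge\sqrt n$. With probability at least $1-ne^{-\sqrt n/3}$, every $z_i$ is at most $2nD/S$. Then $\Gamma_{ij}/P_{ij}\le Sz_i/(nD)\le2$. ∎

The last lemma shows that small masked chains cannot follow $P$. It rescales the transitions by potentials, in the spirit of diagonal matrix scaling (Schneider and Schneider 1991). We define the potentials through quantiles, so that rare errors do not affect them.

**Lemma 3.** *Let $n,D,P$ be as in Lemma 2, and let $T=\lceil\log D\rceil+3$. The error $\delta$ of any labeled masked chain of length $T$ with $m\le nD/3000$ states satisfies $\delta\ge(n2^D)^{-T}$. If $D\le\frac12\log n$, it also satisfies $\delta\ge20^{-T^2}$.*

*Proof. Step 1: potentials.* Define
$$U(y,y')=\frac{K(y,y')}{P_{\ell(y)\ell(y')}},\qquad W_t(y_{1:t})=\frac{\Pr(Y_{1:t}=y_{1:t})}{p(\ell(y_1),\dots,\ell(y_t))}.$$
Writing $W_t$ for $W_t(Y_{1:t})$, we have $W_{t+1}=W_t\,U(Y_t,Y_{t+1})$.

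Let $\tilde p$ be the distribution of the $T$ labels. If $W_T>2$, the label sequence lies in the set $\mathcal B=\{\tilde p>2p\}$. Hence
$$\Pr(W_T>2)\le\tilde p(\mathcal B)\le2\big(\tilde p(\mathcal B)-p(\mathcal B)\big)\le2\delta.\tag{3}$$

Fix $\tau\in[0,1)$. Set $g_t(y)=1$ whenever $\Pr(Y_t=y)=0$. On the other states, let $g_1(y)=n\Pr(Y_1=y)$, and let $g_{t+1}(y')$ be the least number $g$ such that
$$\Pr\big(g_t(Y_t)\,U(Y_t,y')>g\ \big|\ Y_{t+1}=y'\big)\le\tau.$$
Given $Y_{t+1}=y'$, the variable $g_t(Y_t)U(Y_t,y')$ takes finitely many values, all positive. So $g_{t+1}(y')>0$, and by minimality the variable is at least $g_{t+1}(y')$ with conditional probability greater than $\tau$.

By the Markov property, $W_t$ and $Y_{t+1}$ are independent given $Y_t$. Induction on $t$ therefore shows that, whenever $\Pr(Y_t=y)>0$,
$$\Pr(W_t\ge g_t(y)\mid Y_t=y)\ \text{ is positive and at least }\tau^{t-1}.\tag{4}$$

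Call a path $y_{1:T}$ *regular* if $g_T(y_T)\le2$ and $g_t(y_t)U(y_t,y_{t+1})\le g_{t+1}(y_{t+1})$ for all $t<T$. Let $\iota$ be the probability that $Y_{1:T}$ is not regular. From the definition of $g$, (3) and (4),
$$\iota\le T\tau+2\delta\tau^{1-T}\ \text{ if }\tau>0,\qquad\iota=0\ \text{ if }\tau=0\text{ and }\mathcal B=\emptyset.\tag{5}$$

Now let
$$R_t(y,y')=\kappa\!\left(\frac{g_t(y)\,\alpha_y\,\theta_{y'}}{g_{t+1}(y')\,P_{\ell(y)\ell(y')}}\right),\qquad F(i_{1:t})=\sum_{y_{1:t}}\ \prod_{s<t}R_s(y_s,y_{s+1}),$$
where the sum is over all state sequences with labels $i_{1:t}$.

Call a label sequence *moving* if no two consecutive labels are equal. Consider a regular path of positive probability whose labels are moving. Its consecutive states differ, so $K(y_t,y_{t+1})=\alpha_{y_t}\theta_{y_{t+1}}$. By regularity, each argument of $\kappa$ along this path is at most 1. The product of the $R_t$ then telescopes:
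$$W_T(y_{1:T})=g_T(y_T)\prod_{t<T}R_t(y_t,y_{t+1})\le2\prod_{t<T}R_t(y_t,y_{t+1}).$$
For every moving $i_{1:T}$, it follows that
$$\Pr(Y_{1:T}\text{ is regular and has labels }i_{1:T})\le2F(i_{1:T})\,p(i_{1:T}).\tag{6}$$

*Step 2: $F$ is small on many sequences.* For each $t\le T$, we construct a set $G_t\subseteq[n]$ with $|G_t|\ge n/2$. For each $j\in G_t$, we also construct a distribution $\nu_{t,j}$ on label sequences of length $t$ ending in $j$, such that
$$\nu_{t,j}(i_{1:t})\le\prod_{s<t}5\,\Gamma_{i_si_{s+1}},\qquad\mathbb E_{\nu_{t,j}}F\le D2^{-t}.\tag{7}$$

Let $L=m/n\le D/3000$, and call $j$ *light* if $|\ell^{-1}(j)|\le6L$. At most $n/6$ labels are not light. Let $G_1$ be the set of light labels, and $\nu_{1,j}$ the point mass at $j$. Then (7) holds because $F(j)=|\ell^{-1}(j)|\le D/2$.

Assume (7) at time $t$, and write $\phi=D2^{-t}$. For $i\in G_t$ and $y\in\ell^{-1}(i)$, let $f(y)$ be the contribution to $\mathbb E_{\nu_{t,i}}F$ of the state sequences that end in $y$. Thus $\sum_{y\in\ell^{-1}(i)}f(y)\le\phi$.

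Define a random vector $\xi$ with independent coordinates. For $i\in G_t$, pick each $y\in\ell^{-1}(i)$ with probability $f(y)/\phi$ and set $\xi_i=g_t(y)\alpha_y$. Set $\xi_i=0$ if no state is picked, or if $i\notin G_t$. By Lemma 2(a), $\sum_j\mathbb E\,\Phi_j(\xi)\le8n/D$. So at most $n/6$ labels have $\mathbb E\,\Phi_j(\xi)>48/D$.

Let $G_{t+1}$ consist of the light labels $j$ such that
$$\mathbb E\,\Phi_j(\xi)\le48/D\qquad\text{and}\qquad\sum_{i\in G_t}\Gamma_{ij}\ge1/5.$$
With Lemma 2(b), each of the three conditions excludes at most $n/6$ labels, so $|G_{t+1}|\ge n/2$.

To sample from $\nu_{t+1,j}$, pick $i\in G_t$ with probability proportional to $\Gamma_{ij}$, sample from $\nu_{t,i}$, and append $j$. Each $i$ is picked with probability at most $5\Gamma_{ij}$, which gives the first part of (7). For the second part,
$$
\begin{aligned}
\mathbb E_{\nu_{t+1,j}}F
&\le5\sum_{y'\in\ell^{-1}(j)}\ \sum_{i\in G_t}\Gamma_{ij}\sum_{y\in\ell^{-1}(i)}f(y)R_t(y,y')\\
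&=5\phi\sum_{y'\in\ell^{-1}(j)}\mathbb E\sum_i\Gamma_{ij}\,\kappa\!\left(\frac{\xi_i\,\theta_{y'}}{g_{t+1}(y')P_{ij}}\right)\\
&\le5\phi\cdot6L\cdot\frac{48}{D}\ \le\ \frac\phi2 .
\end{aligned}
$$
This completes the induction.

*Step 3: conclusion.* Let $\mathcal E$ be the set of moving sequences of length $T$ with $F\le1/4$. Because $\Gamma$ has zero diagonal, each $\nu_{T,j}$ is supported on moving sequences. Because $D2^{-T}\le1/8$, Markov's inequality gives $\nu_{T,j}(\mathcal E)\ge1/2$ for all $j\in G_T$. In particular, $\mathcal E$ is not empty.

By (6), $p(\mathcal E)-\delta\le\tilde p(\mathcal E)\le p(\mathcal E)/2+\iota$, so
$$p(\mathcal E)/2\le\delta+\iota.\tag{8}$$

For the first claim, take $\tau=0$ and suppose that $\delta<(n2^D)^{-T}$. Every sequence of length $T$ has $p\ge n^{-T}2^{(1-D)(T-1)}\ge2(n2^D)^{-T}>2\delta$. Hence $\mathcal B$ is empty, and $\iota=0$ by (5). This contradicts (8).

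For the second claim, take $\tau=20^{-T}$. By (7) and Lemma 2(c), $\nu_{T,j}\le10^{T-1}n\,p$ pointwise. The distributions $\nu_{T,j}$ have disjoint supports, so
$$p(\mathcal E)\ge\frac{|G_T|}{2\cdot10^{T-1}n}\ge\frac52\,10^{-T}.$$
As $T\ge4$, we have $T\tau\le\frac1410^{-T}$. Then (5) and (8) give $10^{-T}\le3\delta\cdot20^{T^2-T}$, and therefore $\delta\ge20^{-T^2}$. ∎

*Proof of Theorem 3.* Since $H\ge n$,
$$\min\{\varepsilon,H^{-1/2}\}\le\varepsilon^{1/5}H^{-2/5}\le2^{-\Lambda/5}.$$
Also $\Lambda\ge\log n$, so $\Lambda$ is large when $n$ is. For a given $D$, take $P$ and $T$ from Lemmas 2 and 3, and note that $T<H$. By Lemma 1, an agent with $m$ options that $(H,\varepsilon)$-represents $\mathcal C_P$ yields a masked chain with $m$ states and error
$$\delta\le9T^{3/2}\,2^{-\Lambda/5}.\tag{9}$$

First take $D=\lfloor\frac12\log n\rfloor$. Then $T=O(\log\log n)$, so $20^{-T^2}=n^{-o(1)}$, whereas (9) gives $\delta\le n^{-1/5+o(1)}$. For large $n$, Lemma 3 forces $m>nD/3000=\Omega(n\log n)$.

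Next take $D=\lfloor\Lambda/(20\log\Lambda)\rfloor$. If $D<\log n$, the previous bound already proves the theorem. Otherwise, $\log n\le D\le n/(7\ln n)$, because $\Lambda\le n$. Moreover, $T\le\log D+4\le\log\Lambda$, so
$$(n2^D)^{-T}\ge2^{-2DT}\ge2^{-\Lambda/10}.$$
For large $n$, this exceeds the bound in (9). Lemma 3 then forces $m>nD/3000=\Omega(n\Lambda/\log\Lambda)$. The harder of the two FSCs proves the theorem. ∎

### 3.4 Initiation Sets That Ignore the Observation Need Quadratically Many Options

In the reduction of Steckelmacher et al. (2018), and in their experiments with random OOIs, the available options $\mathcal O(x,\omega)=\mathcal O(\omega)$ depend only on the previous option. Theorem 2 also uses the observation, as their definition permits. Without it, their quadratic bound has the optimal order, even for approximation.

**Theorem 4.** *For every $n\ge2$, there is a deterministic $n$-node FSC such that any agent that $(3,1/8)$-represents it, with initiation sets that do not depend on the observation, has at least $n^2/1000$ options.*

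*Proof.* Node $i$ emits action $i$. For each $i\in[n]$, there is an observation $i$ that sends the FSC to node $i$. For each permutation $\sigma$ of $[n]$, there is an observation $\sigma$ that sends each node $i$ to $\sigma(i)$, and $\emptyset$ to node 1.

Consider an agent as in the statement, with $m$ options. Let $\ell(\omega)$ be a most likely next action from $\omega$ when the next observation is the identity permutation. Every other action then has probability at most $1/2$. The observation sequences $(i,\mathrm{id})$ and $(i,\sigma,\mathrm{id})$ therefore show that, on observing $(i,\sigma)$,
$$\Pr(\ell(\omega_1)\ne i)\le\tfrac14,\qquad\Pr(\ell(\omega_2)\ne\sigma(i))\le\tfrac14.$$
If $\sigma(i)\ne i$, then with probability at least $1/2$ the first option terminates and the top-level policy selects an option labeled $\sigma(i)$.

For each $i$, draw $y_i$ from the distribution of $\omega_1$ given $x_1=i$. Independently, draw a uniform permutation $\sigma$. Give each option $\omega$ with $\mu(\sigma,\omega)>0$ an independent exponential clock of that rate. The *winner* of $i$ is the option of $\mathcal O(y_i)$ with the earliest clock, if there is one. It has the distribution of the top-level choice after $y_i$.

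Call $i$ a *success* if its winner has label $\sigma(i)$. The expected number of successes is at least $(n-1)/2$. Let $r=\lceil n/4\rceil$. Since $r-1\le(n-1)/4$, there are at least $r$ successes with probability at least $(n-1)/(4n)\ge1/8$.

Now fix the $y_i$. Let $C$ be a set of $r$ successes and $J$ the set of their winners. The winners have distinct labels, so $|J|=r$. Join $i\in C$ to $\omega\in J$ when $\omega\in\mathcal O(y_i)$. The winners form the only perfect matching of this bipartite graph. Indeed, any other perfect matching would give each $i$ a clock that is no earlier, and some $i$ a later one, although it uses the same $r$ clocks.

The graph is determined by $(C,J)$, because the initiation sets ignore the observation. Hence $(C,J)$ determines $\sigma$ on $C$. At most $\binom nr\binom mr(n-r)!$ permutations can thus have $r$ successes, and
$$\frac18\le\frac1{r!}\binom mr\le\left(\frac{e^2m}{r^2}\right)^r.$$
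It follows that $m\ge r^2/(8e^2)\ge n^2/1000$. ∎

## 4 Conclusion and Future Work

Options with OOIs were known to represent any $n$-node FSC with $n^2+n$ options. We have shown that the exact worst-case cost is $n(n-1)$. It falls to $\Theta(n\log n)$ for polynomial horizons $H\ge n$ and errors between $1/2$ and inverse polynomial. The saving comes from storing transition probabilities in the initiation sets, and it is lost if these sets cannot depend on the observation.

Some questions remain open. When $H/\varepsilon$ is superpolynomial, our bounds can differ by a factor $O(\log\Lambda)$, which is at most $O(\log\log(nH/\varepsilon))$. Theorem 3 uses $n$ actions, and we do not know whether it holds with two. Finally, our lower bounds concern the reproduction of a policy in all environments. Matching its return in one given POMDP may require fewer options.
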